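# Private Low Rank Approximation via Secure Sketching: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear-transformation model of differential privacy, clients perturb their data and a trusted platform releases a public linear sketch of the result. Burkhardt, Keller, Orlandi and Schwiegelshohn showed that such a sketch yields a low rank approximation whose additive error does not grow with the number of clients. Their proof relies on sparse subspace embeddings and projection-cost-preserving sketches.

We prove their guarantees, for the same mechanisms, without quoting either theory. For privacy parameter $\varepsilon\le1$, and for every $\varepsilon$ under pure privacy, it suffices to test the sketch on one Gaussian vector and apply the scalar Bernstein inequality. This also shows that one non-zero entry per column is enough, which lowers the additive error for rank $k$, dimension $d$ and accuracy $\alpha$ from $\tilde O(kd^{3/2}\alpha^{-3}\varepsilon^{-1})$ to $\tilde O(\sqrt k\,d^{3/2}\alpha^{-1}\varepsilon^{-1})$. One further lemma covers Gaussian noise with $\varepsilon>1$.

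## 1 Introduction

The accuracy attainable under differential privacy [9] depends on whom the clients trust. A central curator has to add noise only once. If nobody is trusted, every client must mask its own record, and the error grows with the number of clients.

Burkhardt, Keller, Orlandi and Schwiegelshohn [2] proposed the *linear-transformation model* (LTM) as a compromise. Its only trusted operation is multiplication by a public matrix, which servers can perform on secret shares without interacting. The main result of [2] is that a random sketch of slightly perturbed records suffices for private low rank approximation.

The mechanism is short, but its analysis has several layers. It uses the theorem that a sketch preserves the cost of every rank $k$ projection [5], with parameters taken from Cohen's sparse embedding theorem [4]. These results apply to arbitrary matrices and allow no additive error. A private mechanism has bounded records and incurs an additive error in any case. This suggests the following question.

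**Question 1.1.** *Can the low rank guarantees of the LTM be derived directly from scalar concentration?*

### 1.1 Our Contribution

We show that they can. The $n$ clients hold the rows of $A\in[-\eta,\eta]^{n\times d}$. The cost of a rank $k$ orthogonal projection $P$ is $\mathrm{cost}(P)=\|A-AP\|_F$, and $\mathrm{OPT}$ is the least possible cost. Let $\beta$ be the failure probability and put $\ell=\ln(4/\beta)$.

**Gaussian Noise.** Theorem 5.4 of [2] concerns an $(\varepsilon,\delta)$-private mechanism with a sparse sketch and fewer than $n/2$ corrupt clients. It asserts that, with probability $1-\beta$,

$$\mathrm{cost}(P)\le(1+O(\alpha))\,\mathrm{OPT}+O\Big(\frac{\eta\,k\,d^{3/2}}{\alpha^{3}\varepsilon}\,\ell^{3/2}\ln^{1/2}\frac{2d}{\delta}\Big).\tag{1}$$

We display $\eta$ and the $d$ inside the logarithm. Both come from the prescribed noise variance, and the proof in [2] absorbs them in its asymptotic notation.

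Corollary 5.6 proves (1) for $\varepsilon\le1$, the range in which the standard Gaussian calibration applies. It allows every sparsity, and sparsity one improves the additive error by a factor $\sqrt k/\alpha^2$, up to logarithms.

The statement in [2] puts no upper bound on $\varepsilon$. For unbounded $\varepsilon$, the sparsity has to depend on $\beta$, as it does in [4] (see Remark 5.9). Also, $n$ must be large enough that the clients send their data at all. Under these conditions we prove the $\tilde O$ form of (1), which is the form derived in [2], for every $\varepsilon>0$.

**Laplace Noise.** Theorem 5.7 of [2] gives an $\varepsilon$-private mechanism with additive error $\tilde O(k^3d^{3/2}\alpha^{-6}\varepsilon^{-1})$. The same lemmas give $\tilde O(k^{5/2}d^{3/2}\alpha^{-5}\varepsilon^{-1})$ for every $\varepsilon>0$.

**Proof Idea.** Only two projections need to be compared, the output and the optimum. Working inside their joint span reduces the problem to one operator norm. That norm is bounded by a moment of the sketching error on a single Gaussian test vector. Finally, each record is tiny compared with the total noise. The test vector therefore has no large coordinates, and Bernstein's inequality handles it at any sparsity. Table 1 compares the ingredients.

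| Step | Earlier route | This paper |
|---|---|---|
| From sketch to cost | Head, tail and cross terms for all projections [5, 17] | Pythagoras for two projections (Lemma 5.4) |
| Quality of the sketch | Subspace embeddings and matrix product bounds [4, 5, 7] | Bernstein on one vector (Lemmas 5.1–5.3) |
| Size of the noise | Row loads and a Gaussian matrix bound [2] | The identity $\lVert S\rVert_F^2=n$ |
| Privacy | Composition over layers and columns [2] | One sensitivity bound (Theorem 4.1) |

*Table 1: Ingredients of the proofs. For Gaussian noise with $\varepsilon>1$, Lemma 5.8 replaces Lemmas 5.1–5.3.*

## 2 Related Work

*Private Low Rank Approximation.* The model, both mechanisms and their noise parameters are due to [2]. That paper also treats ridge regression and the cryptographic implementation, which we do not revisit. In the central model, Dwork, Talwar, Thakurta and Zhang [11] perturb $A^TA$. This can be imitated in the LTM by summing noisy outer products, but the result is a different mechanism with messages of length $\Theta(d^2)$.

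*Projection-Cost Preservation.* The simplest earlier treatment we know of the guarantee from [5] is by Musco and Musco [17]. One of their two proofs follows [6] and starts from a regularized spectral approximation. We take this condition, and the regularizer $\mathrm{OPT}^2/k$, from those works. Since we compare only two projections, we need neither their splitting of $A$ nor their separate Frobenius norm condition.

*Sparse Embeddings.* Regularized spectral approximation for arbitrary inputs follows from the stable rank theorem of Cohen, Nelson and Woodruff [7], combined with [4] in the sparse case. See also [3, Lemma 3.2]. The statements of Lemma 5.8 and of the dense case of Lemma 5.3 are therefore known, and our contribution there is the direct proofs. Heidary [13] recently obtained the embedding parameters conjectured in [18] for a block construction. Lemma 5.8 adapts a coupling from that paper.

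*Hashing and Gaussian Averaging.* It is well known that very sparse sketches preserve vectors without large coordinates. Lemma 5.1 is a crude bound of this type, proved by conditioning on the buckets as in [8]. Sharp bounds appear in [12, 14]. Lemma 5.2 is an easy case of the moment estimates for Gaussian chaos [15]. Gaussian averaging also replaces nets in the variational approach to covariance estimation [20].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a random variable $Z$, let $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. All projections are orthogonal. We take $1\le k\le d$ and $\alpha,\beta\in(0,1/2]$, so that $\ell\ge2$.

**Sketches.** We use the following distribution, normalized to have unit columns.

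**Definition 3.1** (OSNAP [18]). An *$(m,s)$-sketch* is a random $m\times n$ matrix $S$ with independent columns. Each column has $s$ non-zero entries, placed on a uniformly random $s$-subset of the rows and equal to $\pm1/\sqrt s$ with independent uniform signs. The sketch is *dense* if $s=m$.

**Concentration.** The next lemma is the scalar Bernstein inequality [19, Theorem 2.8.1], applied to centered squares of subgaussian variables, with the tail bound integrated.

**Lemma 3.2** (Bernstein). *Let $z_1,\dots,z_m$ be independent, with $\mathbb Ee^{tz_r}\le e^{t^2w_r/2}$ for all real $t$. For $q\ge2$,*

$$\Big\|\sum_r(z_r^2-\mathbb Ez_r^2)\Big\|_{L_q}\le C\big(\sqrt q\,\|w\|+q\|w\|_\infty\big).$$

Applied in an eigenbasis, it shows that a centered Gaussian vector $x$ with covariance $\Sigma$ satisfies

$$\big\|\,\|x\|^2\big\|_{L_q}\le C(\operatorname{tr}\Sigma+q\|\Sigma\|).\tag{2}$$

Since $z^q\le(q/e)^qe^z$ for $z\ge0$, every non-negative random variable $Z$ satisfies

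$$\mathbb Ee^{Z/b}\le e^q\quad\Longrightarrow\quad\|Z\|_{L_q}\le qb.\tag{3}$$

We use Markov's inequality in the form $\Pr[|Z|>e\|Z\|_{L_q}]\le e^{-q}$.

**Differential Privacy.** A random output $\mathcal M(A)$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal M(A)\in E]\le e^\varepsilon\Pr[\mathcal M(A')\in E]+\delta$ for all events $E$ and all $A,A'$ that differ in one row. The *sensitivity* of a function is its largest change over such pairs.

**Lemma 3.3** (Gaussian and Laplace mechanisms [10, Theorems A.1 and 3.6]). *Let $f$ have $\ell_1$- and $\ell_2$-sensitivities $D_1$ and $D_2$, and add independent noise to each coordinate of $f$.*

- *For $0<\varepsilon\le1$, centered Gaussian noise of variance at least $2D_2^2\ln(1.25/\delta)/\varepsilon^2$ gives $(\varepsilon,\delta)$-differential privacy.*
- *For $\varepsilon>0$, Laplace noise of scale at least $D_1/\varepsilon$ gives $(\varepsilon,0)$-differential privacy.*

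The boundary cases follow from the cited statements by continuity, and unequal variances by post-processing.

## 4 Privacy Guarantees in the LTM

We first recall the mechanisms of [2]. A set of $t'$ semi-honest corrupt clients is fixed, and then a public $(m,s)$-sketch $S$ is drawn.

**Randomizer.** Client $i$ makes $s$ copies of its row $a_i$ and adds independent noise to every coordinate of every copy.

**Transformation.** Each non-zero entry $S_{ri}$ is matched with its own copy $a_i+g_{ri}$. The platform releases

$$Y=SA+N,\qquad\text{where row $r$ of $N$ is }\sum_iS_{ri}\,g_{ri}.$$

**Analysis.** The analyst returns a rank $k$ projection $P$ minimizing $\|Y-YP\|_F$.

The *Gaussian mechanism* of [2, Corollary 4.7] uses noise $\mathcal N(0,\sigma^2)$, where

$$\sigma^2=\frac{4s^3\eta^2md^2}{\varepsilon^2n'}\ln\frac{1.25s}{\delta'},\qquad n'=n-s-t',\qquad\delta'=\frac\delta d-me^{-n'/(8m)}.\tag{4}$$

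If $\delta'\le0$, the clients send zeros. This is the cutoff of [2], extended to the few further values of $n$ at which (4) is undefined.

The *Laplace mechanism* uses a dense sketch. Its noise is the difference of two independent Gamma variables with scale $b=2\eta m^2d/\varepsilon$ and shape $\gamma$. In [2], the shape is $1/(n/m-t')$ in Corollary 4.10 and $1/(n-t')$ in the utility proof. We allow any $\gamma\ge1/(n-t')$, which covers both.

The adversary sees $S$, $Y$, and the inputs and messages of the corrupt clients. Privacy refers to this view when the row of an honest client is replaced.

**Theorem 4.1.** *For $0<\varepsilon\le1$, the Gaussian mechanism is $(\varepsilon,\delta)$-differentially private, provided $\sigma$ is doubled in the case $s=1$, $d\le3$. For every $\varepsilon>0$, the Laplace mechanism is $(\varepsilon,0)$-differentially private.*

*Proof.* Condition on $S$ and on the corrupt clients' noise. Replacing one row changes $SA$ by at most $2\eta\sqrt d$ in Frobenius norm, because the columns of $S$ are unit vectors.

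For Gaussian noise we may assume $\delta'>0$. The number of honest clients contributing to a given row of $Y$ is binomial with mean $(n-t')s/m$. By Chernoff's bound, all $m$ counts reach half their mean, except with probability $me^{-n'/(8m)}$ over $S$. When they do, the entries of $Y$ carry independent honest noise of variance at least

$$\frac{\sigma^2n'}{2m}\ge\frac{2s^3\eta^2d^2}{\varepsilon^2}\ln\frac{1.25}{\delta'}.$$

Lemma 3.3 gives $(\varepsilon,\delta')$-privacy if $s^3d\ge4$, and in all cases if $\sigma$ is doubled. Adding the exceptional probability to $\delta'$ gives $\delta/d\le\delta$.

For Laplace noise, $\sqrt m\,SA$ has $\ell_1$-sensitivity at most $2\eta md\le\varepsilon b$. The honest noise in an entry of $\sqrt m\,Y$ is a difference of Gamma variables of shape $(n-t')\gamma\ge1$. It is therefore a Laplace variable of scale $b$ plus independent noise, and Lemma 3.3 applies. ∎

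Doubling $\sigma$ affects only the constants in what follows.

## 5 Low Rank Approximation in the LTM

We prove four helper lemmas and then the utility guarantees. The first lemma concerns a fixed vector.

**Lemma 5.1.** *Let $S$ be an $(m,s)$-sketch, $v\in\mathbb R^n$ and $2\le q\le m$. Then*

$$\big\|\,\|Sv\|^2-\|v\|^2\big\|_{L_q}\le C\sqrt{\frac qm}\Big(\|v\|^2+\frac{qm}{s}\|v\|_\infty^2\Big).$$

*If $s=m$, the term containing $\|v\|_\infty$ can be omitted.*

*Proof.* Assume $v\ne0$. Put $w_r=\sum_iS_{ri}^2v_i^2$, so that $\sum_rw_r=\|v\|^2$, and let

$$\omega=\frac{2\|v\|^2}{m}+\frac{q\|v\|_\infty^2}{s}.$$

Each $w_r$ has mean $\|v\|^2/m\le\omega/2$ and is a sum of independent terms in $[0,\omega/q]$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{qw_r/\omega}\le e^q$. Thus $\|w_r\|_{L_q}\le\omega$ by (3). If $s=m$, then $w_r$ is constant and we take $\omega=\|v\|^2/m$ instead.

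Given the positions of the non-zero entries, the coordinates of $Sv$ are independent Rademacher sums with variances $w_r$. Apply Lemma 3.2 conditionally and average over the positions. The quantity to be bounded is at most

$$C\Big(\sqrt q\,\big\|\,\|w\|\,\big\|_{L_q}+q\,\big\|\max_rw_r\big\|_{L_q}\Big)\le C\big(\sqrt{qm}+qm^{1/q}\big)\omega.$$

Here we used the triangle inequality in $L_{q/2}$ and $\max_rw_r^q\le\sum_rw_r^q$. Finally, $qm^{1/q}\le2q(m/q)^{1/q}\le2\sqrt{qm}$. ∎

The second lemma passes from one random vector to all vectors.

**Lemma 5.2.** *If $\Delta$ is a symmetric matrix, $g$ is a standard Gaussian vector and $q\ge2$, then $q\|\Delta\|\le C\|g^T\Delta g\|_{L_q}$.*

*Proof.* Rotate so that $\Delta$ is diagonal with $|\Delta_{11}|=\|\Delta\|$, and put $F=g^T\Delta g$. Then $\mathbb E[F\mid g_1]-\mathbb EF=\Delta_{11}(g_1^2-1)$. Jensen's inequality gives

$$2\|F\|_{L_q}\ge\|\Delta\|\,\|g_1^2-1\|_{L_q}\ge\|\Delta\|\,(q-1)\Pr[g_1^2\ge q]^{1/q}.$$

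The claim follows from $\Pr[g_1^2\ge q]\ge e^{-Cq}$. ∎

We now state what we need from the sketch. Given an error allowance $\rho>0$, define

$$\lambda=\frac{\mathrm{OPT}^2+\rho^2}{k},\qquad U=A(A^TA+\lambda I)^{-1/2},\qquad\Delta=U^T(S^TS-I)U.$$

Call $S$ *$\rho$-good* if $\|\Delta\|\le\alpha$. Equivalently,

$$\big|\,\|SAx\|^2-\|Ax\|^2\big|\le\alpha\big(\|Ax\|^2+\lambda\|x\|^2\big)\qquad\text{for all }x\in\mathbb R^d.\tag{5}$$

If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $A^TA$, then those of $U^TU$ are $\mu_j/(\mu_j+\lambda)$, and $\sum_{j>k}\mu_j=\mathrm{OPT}^2$. Writing $u_i$ for the rows of $U$, we obtain

$$\|U\|\le1,\qquad\|U\|_F^2\le k+\frac{\mathrm{OPT}^2}{\lambda}\le2k,\qquad\|u_i\|^2\le\frac{\|a_i\|^2}{\lambda}\le\frac{k\eta^2d}{\rho^2}.\tag{6}$$

**Lemma 5.3.** *Let $m\ge C(k+\ell)/\alpha^2$. If $\rho^2\ge\eta^2d^3m\ell$, or if $s=m$, then an $(m,s)$-sketch is $\rho$-good with probability at least $1-\beta/2$.*

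*Proof.* Let $q=k+\ell$ and $v=Ug$, where $g$ is standard Gaussian and independent of $S$. Then $g^T\Delta g=\|Sv\|^2-\|v\|^2$. Apply Lemma 5.2 for fixed $S$, exchange the expectations, and apply Lemma 5.1 for fixed $g$:

$$\big\|\,\|\Delta\|\,\big\|_{L_q}\le C\sqrt{\frac qm}\Big(\frac1q\big\|\,\|v\|^2\big\|_{L_q}+\frac ms\big\|\,\|v\|_\infty^2\big\|_{L_q}\Big).$$

The first term in parentheses is $O(1)$ by (2) and (6). The second is absent if $s=m$. Otherwise, (6) and $k\le d$ give $\|v\|_\infty^2\le\|g\|^2/(md\ell)$. By (2), the second term is then at most $C(d+q)/(d\ell)=O(1)$. Markov's inequality yields $\|\Delta\|\le C\sqrt{q/m}\le\alpha$, except with probability $e^{-q}\le\beta/4$. ∎

The last helper lemma is deterministic.

**Lemma 5.4.** *If $S$ is $\rho$-good, then for every noise matrix $N$ the output satisfies*

$$\mathrm{cost}(P)\le(1+3\alpha)\,\mathrm{OPT}+2\rho+3\|N\|_F.$$

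*Proof.* Let $P_*$ be optimal for $A$, and let $\Pi$ project onto the sum of the ranges of $P$ and $P_*$. Then $Q=\Pi-P$ and $Q_*=\Pi-P_*$ are projections of rank at most $k$. With $c=\|A-A\Pi\|_F^2$, Pythagoras gives

$$\mathrm{cost}(P)^2=c+\|AQ\|_F^2,\qquad\mathrm{OPT}^2=c+\|AQ_*\|_F^2.$$

The same decomposition for $Y$ shows that $\|YQ\|_F\le\|YQ_*\|_F$, by the choice of $P$. Hence $\|SAQ\|_F\le\|SAQ_*\|_F+2\|N\|_F$. The map $z\mapsto(c+\alpha k\lambda+z^2)^{1/2}$ is increasing and 1-Lipschitz for $z\ge0$, so

$$\big(c+\alpha k\lambda+\|SAQ\|_F^2\big)^{1/2}\le\big(c+\alpha k\lambda+\|SAQ_*\|_F^2\big)^{1/2}+2\|N\|_F.$$

Summing (5) over orthonormal bases of the ranges of $Q$ and $Q_*$ gives

$$\|SAQ\|_F^2\ge(1-\alpha)\|AQ\|_F^2-\alpha k\lambda,\qquad\|SAQ_*\|_F^2\le(1+\alpha)\|AQ_*\|_F^2+\alpha k\lambda.$$

Substituting these bounds and $k\lambda=\mathrm{OPT}^2+\rho^2$, we get

$$\sqrt{1-\alpha}\;\mathrm{cost}(P)\le\big((1+3\alpha)\mathrm{OPT}^2+2\alpha\rho^2\big)^{1/2}+2\|N\|_F.$$

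The claim follows because $1/(1-\alpha)\le\min\{1+3\alpha,2\}$. ∎

We can now bound the error of the Gaussian mechanism. Put $\ell'=\ln(8k/\beta)$.

**Theorem 5.5.** *Suppose that $\delta'>0$ and that one of the following holds:*

*(a) $0<\varepsilon\le1$, $m\ge C(k+\ell)/\alpha^2$, and $1\le s\le m$;*

*(b) $\varepsilon>0$, $m\ge Ck\ell'/\alpha^2$, and $C\ell'/\alpha\le s\le m$.*

*Then, with probability at least $1-\beta$, the Gaussian mechanism satisfies*

$$\mathrm{cost}(P)\le(1+3\alpha)\,\mathrm{OPT}+O\big(\sigma\sqrt{nd\ell}\big).$$

*Proof.* Let $\rho=2\sigma\sqrt{nd\ell}$. Given $S$, the matrix $N$ is centered Gaussian with total variance $\sigma^2d\|S\|_F^2=\sigma^2nd$. By (2) with $q=\ell$ and Markov's inequality, $\|N\|_F\le C\rho$ except with probability $\beta/4$.

In case (a), equation (4) gives $\rho^2\ge16\ln(1.25)\,\eta^2d^3m\ell\ge\eta^2d^3m\ell$. By Lemma 5.3, $S$ is $\rho$-good except with probability $\beta/2$. In case (b), Lemma 5.8 below gives the same conclusion. Now apply Lemma 5.4. ∎

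**Corollary 5.6.** *Let $t'<n/2$ and assume condition (a). For every $n$, the Gaussian mechanism achieves, with probability at least $1-\beta$, multiplicative error $1+3\alpha$ and additive error*

$$O\Big(\frac\eta\varepsilon\sqrt{s^3md^3\,\ell\,\ln(3dm/\delta)}\Big).\tag{7}$$

*Under condition (b), the same holds whenever $n'\ge8m\ln(2dm/\delta)$. In particular:*

1. *Under (a), the bound (1) holds whenever $s=O(\ln(2k)/\alpha)$ and $m=O(k\ln(2k)\,\ell/\alpha^2)$. This covers $s=1$, which appears in the statement of [2, Theorem 5.4], and the parameters used in its proof.*
2. *Under (a), the choice $s=1$, $m=\Theta((k+\ell)/\alpha^2)$ gives additive error $\tilde O(\eta\sqrt k\,d^{3/2}\alpha^{-1}\varepsilon^{-1})$.*
3. *Under (b), the parameters $s=\Theta(\ell'/\alpha)$, $m=\Theta(k\ell'/\alpha^2)$ of [4] give additive error $\tilde O(\eta\sqrt k\,d^{3/2}\alpha^{-5/2}\varepsilon^{-1})$.*

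*Here $\tilde O$ hides powers of logarithms of $k,d,1/\alpha,1/\beta$ and $1/\delta$.*

*Proof.* We have $n<2(n'+s)$. If $n'\ge8m\ln(2dm/\delta)$, then $\delta'\ge\delta/(2d)$ and $n<4n'$. Inserting (4) into Theorem 5.5 gives (7).

Otherwise $n=O(m\ln(3dm/\delta))$. Every projection costs at most $\|A\|_F\le\eta\sqrt{nd}$, which is within (7) for $\varepsilon\le1$. This includes the case in which the clients send zeros.

For item 1, we have $\ln(3dm/\delta)=O(\ln(2d/\delta)\ln(2k\ell/\alpha))$ and $\ln^5(2k\ell/\alpha)=O(k\ell/\alpha)$. Hence

$$s^3m\,\ell\,\ln(3dm/\delta)=O\big(k^2\ell^3\alpha^{-6}\ln(2d/\delta)\big),$$

which gives (1). Items 2 and 3 follow by substitution. ∎

For pure privacy, only the noise estimate changes.

**Theorem 5.7.** *Let $\varepsilon>0$, $m\ge C(k+\ell)/\alpha^2$ and $h=\max\{1,n\gamma/m\}$. With probability at least $1-\beta$, the Laplace mechanism satisfies*

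$$\mathrm{cost}(P)\le(1+3\alpha)\,\mathrm{OPT}+O\big(\eta\,\varepsilon^{-1}h^{1/2}m^{5/2}d^{3/2}\ell\big).$$

*Proof.* Each entry of $\sqrt m\,N$ is a difference of two independent Gamma variables of shape $n\gamma$ and scale $b$. For $t=1/(2b\sqrt h)$,

$$\mathbb Ee^{t|N_{rj}|}\le2\Big(1-\frac1{4mh}\Big)^{-n\gamma}\le2e^{1/3}\le e^\ell.$$

By (3) and the triangle inequality in $L_{\ell/2}$, the $L_\ell$ norm of $\|N\|_F$ is at most $\rho:=2b\ell\sqrt{hmd}$. So $\|N\|_F\le e\rho$ except with probability $\beta/4$. Apply the dense case of Lemma 5.3 and then Lemma 5.4. ∎

For $\gamma=1/(n-t')$, we have $h=1$ throughout the range $t'<n/2$. The shape $1/(n/m-t')$ is defined only for $t'<n/m$, and it gives $h\le2$ when $t'\le n/(2m)$. With $m=\Theta((k+\ell)/\alpha^2)$, the factor $m^{5/2}$ improves on the factor $m^3$ obtained in [2], which is written there as $k^3/\alpha^6$.

### 5.1 Gaussian Noise with Large $\varepsilon$

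This subsection is needed only for case (b) of Theorem 5.5. As $\varepsilon$ grows, the noise stops dominating the individual records, and the sketch needs more non-zero entries.

Like Cohen [4], we decouple and then bound a matrix exponential moment. We remove the dependence between rows by a variant of Heidary's coupling [13, Section 2], combined with the usual decoupling by random selectors [19, Section 6.1]. The final induction is that of Ahlswede and Winter [1], with the identity subtracted as in intrinsic dimension bounds [16]. The only result we quote is the Golden–Thompson inequality: $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$ [19, Section 5.4].

**Lemma 5.8.** *Let $\rho>0$, $m\ge Ck\ell'/\alpha^2$ and $C\ell'/\alpha\le s\le m$. An $(m,s)$-sketch is $\rho$-good with probability at least $1-\beta/2$.*

*Proof.* Put $p=s/m$, $H=U^TU$ and $\theta=52\ell'/(\alpha s)$. The hypotheses give $\theta\le1/2$ and $2\theta pk\le1$.

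*Independent entries.* Let $X,X'$ be independent $m\times n$ matrices with independent entries, each the product of a Bernoulli($p$) variable and an independent standard Gaussian. For each $i$, choose one of the columns $X_i,X_i'$ by a fair coin. Form the column $\sqrt s\,S_i$ by keeping the signs of its $s$ entries of largest absolute value and setting the rest to zero. Break ties, and assign signs to zeros, uniformly at random.

This rule is invariant under signed permutations. So $S$ is an $(m,s)$-sketch independent of the coins, and the chosen column has conditional mean $c\sqrt s\,S_i$, where $cs$ is the expected sum of its $s$ largest absolute values. If $B\sim\mathrm{Bin}(m,p)$ counts its non-zero entries, then

$$cs\ge\sqrt{2/\pi}\;\mathbb E\min\{B,s\}=\sqrt{2/\pi}\,\big(s-\tfrac12\mathbb E|B-s|\big)\ge s/\sqrt{2\pi},$$

because $\mathbb E|B-s|\le\sqrt s\le s$.

The unchosen column is centered and independent of both the chosen column and $S$. Thus $\mathbb E[\langle X_i,X_j'\rangle\mid S]$ is $0$ for $i=j$ and $(c^2s/4)\langle S_i,S_j\rangle$ for $i\ne j$. For $W=U^TX^TX'U$, this says $\mathbb E[W\mid S]=(c^2s/4)\Delta$. Since $4/c^2\le8\pi<26$,

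$$\|\Delta\|\le\frac{26}{s}\,\mathbb E\big[\|W\|\,\big|\,S\big].\tag{8}$$

*One row.* Write $W=\sum_{r=1}^mx_ry_r^T$, where $x_r$ and $y_r$ are the rows of $XU$ and $X'U$. These $2m$ vectors are independent copies of one vector $x$. Given its Bernoulli variables $\xi_i$, the vector $x$ is Gaussian with covariance $\Sigma=\sum_i\xi_iu_iu_i^T\preceq I$. Hence

$$\mathbb E\big[e^{\theta\|x\|^2/2}xx^T\,\big|\,\xi\big]=\det(I-\theta\Sigma)^{-1/2}\,\Sigma(I-\theta\Sigma)^{-1}\preceq2e^{\theta\operatorname{tr}\Sigma}\,\Sigma.$$

Averaging over $\xi$, and using (6) and $e^z\le1+2z$ on $[0,1]$, we get

$$\begin{aligned}\mathbb E\,e^{\theta\|x\|^2/2}xx^T&\preceq2\sum_ipe^{\theta\|u_i\|^2}u_iu_i^T\prod_{j\ne i}\big(1-p+pe^{\theta\|u_j\|^2}\big)\\&\preceq2pe^{\theta+4\theta pk}H\preceq25pH.\end{aligned}\tag{9}$$

Define

$$Z_r=\begin{pmatrix}0&x_ry_r^T\\y_rx_r^T&0\end{pmatrix},\qquad\tilde H=\begin{pmatrix}H&0\\0&H\end{pmatrix}.$$

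Then $Z_r$ and $-Z_r$ have the same law, $\|Z_r\|\le(\|x_r\|^2+\|y_r\|^2)/2$, and $Z_r^2=\operatorname{diag}(\|y_r\|^2x_rx_r^T,\ \|x_r\|^2y_ry_r^T)$. The inequality $\cosh z\le1+z^2e^{|z|}/2$, together with (9) and its trace, gives

$$\mathbb Ee^{\theta Z_r}=\mathbb E\cosh(\theta Z_r)\preceq I+\tfrac{\theta^2}{2}\,\mathbb E\big[e^{\theta\|Z_r\|}Z_r^2\big]\preceq I+\kappa\tilde H,\qquad\kappa=625\,\theta^2p^2k.$$

*All rows.* Let $M_r=\mathbb Ee^{\theta(Z_1+\dots+Z_r)}-I$ and $\varphi_r=4k+\operatorname{tr}M_r$. By symmetry we may replace $\exp$ by $\cosh$ here, so $M_r\succeq0$. Golden–Thompson and independence give

$$\varphi_r\le\varphi_{r-1}+\kappa\operatorname{tr}\big(\tilde H(I+M_{r-1})\big)\le(1+\kappa)\varphi_{r-1},$$

since $\tilde H\preceq I$ and $\operatorname{tr}\tilde H\le4k$. The eigenvalues of $\sum_rZ_r$ are the singular values of $W$ and their negatives. Therefore

$$\mathbb Ee^{\theta\|W\|}\le2+\operatorname{tr}M_m\le\varphi_m\le4ke^{m\kappa}\le4ke^{\ell'},$$

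where the last step uses $m\kappa=625\cdot52^2\,k\ell'^2/(\alpha^2m)\le\ell'$.

If $\|\Delta\|>\alpha$, then (8) and Jensen's inequality give $\mathbb E[e^{\theta\|W\|}\mid S]>e^{2\ell'}$. By Markov's inequality, this has probability at most $4ke^{-\ell'}=\beta/2$. ∎

**Remark 5.9.** The bound (1) cannot hold for all $\varepsilon$ with a sparsity independent of $\beta$. Fix $k=2$, $d=3$, $\alpha$ and $s$, and let $m=O(\ell)$. The first two columns of $S$ coincide with probability at least $(2m)^{-s}$, which exceeds $2\beta$ for small $\beta$.

Consider two inputs that vanish outside their first two rows. In one, these rows are $\eta(1,0,0)$ and $\eta(0,1,0)$. In the other, they are $\frac\eta2(1,1,1)$ and $\frac\eta2(1,1,-1)$. Both inputs have $\mathrm{OPT}=0$, but their row spaces differ, so every rank 2 projection costs $\Omega(\eta)$ on at least one of them. When the two columns coincide, $Y$ has the same law for both. One input therefore incurs cost $\Omega(\eta)$ with probability above $\beta$, however large $\varepsilon$ is, whereas the right side of (1) tends to zero.
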